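# Multiplex Embedding Evolution: Learning Relation Weights with $n^{2/3}$ Extra Samples, an Optimal Exponent under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-enhanced optimizers such as SEvo smooth each mini-batch embedding update along a graph. When the same $n$ nodes are linked by $k$ relations, the optimizer must also decide how much to trust each relation, and a grid search over the weights is exponential in $k$. We determine the exponent of $n$ in the number of extra samples needed to avoid this search. We treat smoothing as estimating the full-batch update from $N$ independent examples whose noise is spread evenly over the nodes, and we measure smoothness by unnormalized Laplacians. For arbitrary weighted undirected graphs, we give a polynomial-time algorithm whose mean squared error is at most 32 times the bias–variance bound of the best weighting, plus $\tilde O(k^2n^{2/3}/N)$. If learning parity with noise (LPN) is hard, the exponent $2/3$ cannot be lowered. For any $\alpha<2/3$ and $\varepsilon>0$, there are instances with $k\le n^{\varepsilon}$ bounded-degree relations on which exhaustive search reaches any constant accuracy from $O(k)$ examples, while no polynomial-time method does noticeably better than outputting zero from $n^\alpha$ examples.

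## 1 Introduction

A recommender system keeps one embedding for each of its users and items, and a mini-batch touches few of them. Xu et al. [1] proposed to share each update among related nodes. Their Structure-aware Embedding Evolution (SEvo) takes the step

$$
\mathbf E_t\leftarrow \mathbf E_{t-1}+\psi(\Delta\mathbf E_{t-1}),
$$

where $\psi$ approximates the graph regularization filter $(\mathbf I+w\mathbf L)^{-1}$ of [2]. Here $\mathbf L$ is a graph Laplacian, and their smoothness parameter $\beta$ corresponds to $w=\beta/(1-\beta)$.

Real entities take part in many relations. Two items may share a brand, share a genre, or be bought together. Xu et al. leave such multiplex graphs to future work and identify efficiency as an obstacle. The natural filter is $(\mathbf I+\sum_a w_a\mathbf L_a)^{-1}$, so the difficulty lies in choosing $\mathbf w$. The relations cannot be validated one at a time. Each may consist of tiny components and be useless alone, while the union of the trustworthy ones connects almost everything. A few misleading edges can then spoil the union.

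In this work, we ask how many examples an efficient optimizer needs in order to do as well as one that is told the best weights. With about $n$ examples the graphs are no longer needed, so only sublinear answers are of interest. We assume throughout that the noise is spread evenly over the nodes (Definition 1), and we use unnormalized Laplacians.

Our contributions are as follows.

**1)** We give a polynomial-time algorithm that matches the bias–variance bound of the best weighting, up to a constant factor and an additive $\tilde O(k^2n^{2/3}/N)$ (Theorem 2). It needs no assumption on degrees, expansion, or the origin of the graphs. To our knowledge, this is the first polynomial-time guarantee of this kind with sublinear overhead for a growing number of relations.

**2)** Assuming LPN, we prove that the exponent $2/3$ is optimal when $k$ may be an arbitrarily small power of $n$ (Theorem 3). This holds for all polynomial-time estimators, whether or not they are graph filters. The barrier is computational, since the hard instances are statistically easy.

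**3)** The upper bound rests on an inequality for sums of Laplacians (Theorem 1). It shows that very large weights can be capped at little cost, and that each relation's share of the bias can be estimated from few examples.

**4)** For smooth nonconvex losses, we obtain an optimizer that competes with weights chosen afresh at every step (Corollary 1). A variant with one hyperparameter and a weaker bound needs only sparse linear solves (Proposition 2).

## 2 Multiplex Embedding Evolution

We first fix the model and the benchmark. Sections 2.2 and 2.3 present the algorithm and its guarantee. All proofs are in Appendix A.

### 2.1 Preliminaries

**Notations and terminology.** A multiplex graph consists of $k$ undirected graphs, called relations, on a set $\mathcal V$ of $n\ge2$ nodes. Their nonzero edge weights lie in $[1,W]$. The Laplacian of relation $a$ is $\mathbf L_a=\mathbf D_a-\mathbf A_a$, and $\mathbf L_{\mathbf w}=\sum_a w_a\mathbf L_a$ for $\mathbf w\ge0$. We write $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}(\mathbf X^T\mathbf Y)$ and $\|\mathbf X\|_n^2=\|\mathbf X\|_F^2/n$. The indicator vector of a node or set is $\mathbf 1_v$ or $\mathbf 1_S$. The notation $\tilde O$ hides powers of $\log(knNW)$.

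**Mini-batch variations.** Each example proposes a variation of the embedding table. Its mean $\mathbf F$ is the full-batch variation, which smoothing should recover.

**Definition 1 (Balanced mini-batch).** A balanced mini-batch consists of i.i.d. matrices $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^{n\times d}$ with mean $\mathbf F$, where $\|\mathbf F\|_n\le1$ and $\mathbf Z=\mathbf X_1-\mathbf F$ satisfies

$$
\mathbb E\,\mathbf Z\mathbf Z^T\preceq n\mathbf I,\qquad \mathbb E\langle\mathbf Z,\mathbf B\rangle^2\le n\|\mathbf B\|_F^2\quad\text{for all }\mathbf B .
$$

The *risk* of an estimate $\hat{\mathbf F}$ is $\mathbb E\|\hat{\mathbf F}-\mathbf F\|_n^2$.

The basic example is $\mathbf X=n\mathbf 1_v\mathbf y^T$ with $v$ uniform and $\|\mathbf y\|_2\le1$. Row $v$ of $\mathbf F$ is then $\mathbb E[\mathbf y\mid v]$, so the model includes semi-supervised regression with several graphs. By convexity, it also includes $\mathbf X=\frac{n}{r\nu}\sum_{i\le r}\mathbf 1_{v_i}\mathbf y_i^T$ with arbitrarily dependent terms, provided that $\|\mathbf y_i\|_2\le1$ and $\Pr(v_i=v)\le\nu/n$. This covers an interaction that touches $r$ embeddings. The unsmoothed batch mean $\bar{\mathbf X}$ can have risk of order $n/N$.

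**Smoothness.** For symmetric $\mathbf Q$, put $q(\mathbf Q)=\langle\mathbf F,\mathbf Q\mathbf F\rangle/n$. The smoothness of $\mathbf F$ along relation $a$ is the unknown number $\mathcal J_a=q(\mathbf L_a)$. From now on, $\psi$ denotes either of the spectral filters

$$
\psi_{res}(\mu)=\frac1{1+\mu},\qquad \psi_{ramp}(\mu)=(1-\mu)_+ .
$$

The first is the exact SEvo filter.

**Definition 2 (Oracle bound).** The oracle bound of $\psi$ is

$$
\mathcal R_\psi(N)=\inf_{\mathbf w\ge0}\Big\{\sum_a w_a\mathcal J_a+\frac1N\mathrm{Tr}\,\psi(\mathbf L_{\mathbf w})\Big\}.\tag{1}
$$

The weights in (1) are unbounded, and $\mathcal R_{ramp}\le\mathcal R_{res}$. The following facts, which are classical in substance [10, 11], justify this benchmark.

**Proposition 1.**

(a) For a balanced mini-batch, the risk of $\psi(\mathbf L_{\mathbf w})\bar{\mathbf X}$ is at most the expression in braces in (1).

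(b) Let $d=1$ and $\mathbf Z\sim\mathcal N(\mathbf 0,n\mathbf I)$, and evaluate (1) at any numbers $\mathcal J_a\ge0$. There is a Gaussian prior on $\mathbf F$ with $\mathbb E\,q(\mathbf L_a)\le\mathcal J_a$ for all $a$ and $\mathbb E\|\mathbf F\|_n^2=\mathcal R_{ramp}(N)$, under which every estimator has average risk at least $\frac12\mathcal R_{ramp}(N)$.

In this average sense, $\mathcal R_{ramp}$ is within a factor of two of what any method could guarantee if it knew all the smoothness levels.

### 2.2 Methodology

If the $\mathcal J_a$ were known, (1) would be a convex program. For a Laplacian of norm one, the direct estimate of $\mathcal J_a$ can have error of order $\sqrt n/N$, and (1) multiplies this error by an unbounded weight. We therefore cap the weights, and we estimate only the part of $\mathcal J_a$ that contributes to the bias.

For a Laplacian $\mathbf B$ and $s>0$, define its cap

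$$
\mathbf B^{(s)}=s\mathbf B(s\mathbf I+\mathbf B)^{-1}=s\big(\mathbf I-(\mathbf I+\mathbf B/s)^{-1}\big).
$$

The last inverse is symmetric and entrywise nonnegative, with unit row sums. Hence $\mathbf B^{(s)}$ is again a Laplacian. It satisfies $\mathbf B^{(s)}\preceq\mathbf B$ and $\mathbf B^{(s)}\preceq s\mathbf I$.

**Theorem 1.** Let $\mathbf B_1,\dots,\mathbf B_K$ be Laplacians of arbitrary nonnegatively weighted undirected graphs on $\mathcal V$. Let $\mathbf P=(\mathbf I+\sum_c\mathbf B_c)^{-1}$ and $s>0$.

(a) If $\mathbf B_c\preceq s\mathbf I$ for every $c$, then $\sum_c\|\mathbf B_c\mathbf P\|_F^2\le7n\sqrt s$.

(b) With no bound on the $\mathbf B_c$,

$$
\mathrm{Tr}\,\psi\Big(\sum_c\mathbf B_c^{(s)}\Big)\le\mathrm{Tr}\,\psi\Big(\sum_c\mathbf B_c\Big)+\frac{56n}{\sqrt s}.
$$

Positive semidefiniteness alone would give $ns/4$ in part (a). The improvement comes from the fact that a unit electrical current sends at most one unit through any node.

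Theorem 1 explains our exponent. The bias splits as $\mathbf F-\mathbf P\mathbf F=\sum_c\mathbf P\mathbf B_c\mathbf F$. By part (a), testing these shares takes about $n^{1/2}s^{1/4}$ examples. By part (b), capping costs about $n/\sqrt s$ examples. The two costs agree when $s$ equals

$$
\lambda:=n^{2/3}.
$$

**Capped relations.** For each relation $a$ and each integer $j$ with $-\lceil\log_2(2nW)\rceil\le j\le\lceil2\log_2n\rceil$, let

$$
\mathbf M_{(a,j)}=\mathbf I-(\mathbf I+2^j\mathbf L_a)^{-1}.
$$

This gives $K=O(k\log(nW))$ Laplacians $\mathbf M_c$ with $\mathbf 0\preceq\mathbf M_c\preceq\mathbf I$. We search over $\mathbf M_{\mathbf u}=\sum_cu_c\mathbf M_c$ with $\mathbf u\in[0,\lambda]^K$.

**Testing a relation.** Given the current filter $\mathbf P=(\mathbf I+\mathbf M_{\mathbf u})^{-1}$, set

$$
\mathbf Q_c=\mathbf M_c-(\mathbf I-\mathbf P)\mathbf M_c(\mathbf I-\mathbf P).
$$

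These matrices have two properties:

$$
\mathbf Q_c\preceq\mathbf M_c,\qquad \sum_cu_c\mathbf Q_c=2(\mathbf I-\mathbf P)^2+\mathbf P\mathbf M_{\mathbf u}\mathbf P.\tag{2}
$$

The identity follows from $\mu-\mu^3/(1+\mu)^2=(2\mu^2+\mu)/(1+\mu)^2$. By the first property, a large $q(\mathbf Q_c)$ proves that $\mathbf F$ is rough along relation $c$, whatever the other relations do. By the second, a large bias forces some $u_cq(\mathbf Q_c)$ to be large. A poor filter therefore always yields evidence against an individual relation, which removes the need for a combinatorial search.

We estimate $q(\mathbf Q)$ from a group of $2gb$ examples. Split the group into $2g$ blocks of size $b$, with means $\mathbf Y_1,\mathbf Y_1',\dots,\mathbf Y_g,\mathbf Y_g'$. Let $\hat q(\mathbf Q)$ be a median of the $g$ numbers $\langle\mathbf Y_i,\mathbf Q\mathbf Y_i'\rangle/n$.

> **Algorithm 1: Multiplex smoothing.**
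>
> Put $R=K\lceil\log_2N\rceil+2$, $g=\lceil8\ln(nNKR)\rceil$ and $b=\lfloor N/(4gR)\rfloor$. If $b=0$, return $\mathbf 0$. Otherwise put $\xi=25\lambda/b$ and set aside $R$ groups of $2gb$ examples.
>
> 1. **Initialize.** Using the first group, set each $\ell_c$ to $\hat q(\mathbf M_c)-7\sqrt n/b$, clipped to $[1/N,1]$.
> 2. **Plan.** Minimize $\langle\mathbf u,\boldsymbol\ell\rangle+\frac1N\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u})$ over $\mathbf u\in[0,\lambda]^K$ to accuracy $1/N$.
> 3. **Test.** Using a fresh group, flag every $c$ with $u_c\hat q(\mathbf Q_c)>3u_c\ell_c+\xi$. Double every flagged $\ell_c$ that is below 1. If any was doubled, go to Step 2.
> 4. **Smooth.** Return $\hat{\mathbf F}=\psi(\mathbf M_{\mathbf u})\mathbf Y$, where $\mathbf Y$ is the mean of the examples that were not set aside. There are at least $N/2$ of them.

The numbers $\ell_c$ are optimistic guesses of the smoothness levels, and they rise only when a test refutes them.

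### 2.3 Risk Analysis

**Theorem 2.** For every multiplex graph, every balanced mini-batch, and either filter $\psi$, Algorithm 1 runs in polynomial time and satisfies

$$
\mathbb E\|\hat{\mathbf F}-\mathbf F\|_n^2\le32\,\mathcal R_\psi(N)+O\Big(\frac{k^2n^{2/3}\log^4(knNW)}{N}\Big).
$$

The implied constant is absolute.

We note two consequences. **1)** If the oracle bound is at most $\epsilon$ with $N^*$ examples, then Algorithm 1 has risk at most $33\epsilon$ with $N^*+\tilde O(k^2n^{2/3}/\epsilon)$ examples. **2)** If the oracle's effective dimension $\mathrm{Tr}\,\psi(\mathbf L_{\mathbf w})$ is at least $k^2n^{2/3}\log^4(knNW)$, then not knowing the weights costs only a constant factor.

**Remark 1.** The matrix $\psi(\mathbf M_{\mathbf u})$ commutes with the learned Laplacian $\mathbf M_{\mathbf u}$ and has eigenvalues in $[0,1]$. In the terminology of [1], it is thus structure-aware for the learned graph. For $\psi_{res}$ it is positive definite, and hence also direction-aware.

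### 2.4 Integrating the Filter into an Optimizer

Let $\mathcal L$ be a loss that is bounded below, and let $\mathbf F(\mathbf E)=-n\nabla\mathcal L(\mathbf E)$.

**Corollary 1.** Suppose that $\mathbf F(\cdot)$ is $C$-Lipschitz in $\|\cdot\|_n$, and that step $t$ draws a fresh balanced mini-batch with mean $\mathbf F(\mathbf E_t)$. Update $\mathbf E_{t+1}=\mathbf E_t+\hat{\mathbf F}_t/C$ using Algorithm 1. Then

$$
\frac1T\sum_{t<T}\mathbb E\|\mathbf F(\mathbf E_t)\|_n^2\le\frac{2C(\mathcal L(\mathbf E_0)-\inf\mathcal L)}{T}+\frac{32}T\sum_{t<T}\mathbb E\,\mathcal R_{\psi,t}(N)+\tilde O\Big(\frac{k^2n^{2/3}}N\Big),
$$

where $\mathcal R_{\psi,t}$ is the oracle bound for $\mathbf F(\mathbf E_t)$.

The oracle may change its weights at every step, and the graphs may change between steps. For example, if edges are grouped into relations by age, the bound competes with the best way of discounting those groups.

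For large graphs, the convex program can be replaced by a formula with one hyperparameter.

**Proposition 2.** In the setting of Theorem 2, take $\psi=\psi_{res}$ and $\tau>0$, and replace Step 2 by $u_c=\min\{\lambda,\tau/\ell_c\}$. For every $\mathbf w\ge0$ with $4\sum_aw_a\mathcal J_a+\lambda/N\le\tau$, the risk is at most

$$
8K\tau+\frac2N\mathrm{Tr}\,\psi_{res}(\mathbf L_{\mathbf w})+\tilde O\Big(\frac{k^2n^{2/3}}N\Big).
$$

Apart from averages and inner products, the algorithm makes $\tilde O(k)$ passes. Each pass solves symmetric diagonally dominant systems with $d$ right-hand sides and $\tilde O(|\mathcal E|+kn)$ nonzeros in total, where $|\mathcal E|$ counts the edges of all relations.

Such systems can be solved to high accuracy in nearly linear time [24].

## 3 Computational Limits

We now show that the overhead in Theorem 2 is unavoidable under a standard assumption [19].

**Assumption (LPN).** Fix any constant $\eta\in(0,\frac12)$ and any $m=\mathrm{poly}(\kappa)$. Let $\mathbf z,\mathbf r_1,\dots,\mathbf r_m$ be independent and uniform in $\mathbb F_2^\kappa$. Let $\chi_i$ be the sign $(-1)^{\mathbf r_i\cdot\mathbf z}$, flipped independently with probability $\eta$. Then polynomial-size circuits have advantage $o(1)$ in distinguishing $(\mathbf r_i,\chi_i)_{i\le m}$ from uniformly random pairs.

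In this section $d=1$. An example is $\mathbf X=ny\mathbf 1_v$, where $v$ is uniform and $y\in\{\pm1\}$ has conditional mean $F_v\in[-\frac12,\frac12]$. Outputting zero has risk at most $1/4$.

**Theorem 3.** Fix $\alpha\in(0,2/3)$, put $\delta=\min\{\alpha,2-3\alpha\}/12$, and fix $\varepsilon\in(0,\delta]$. For all large $n$, there is a distribution over signals and multiplex graphs, with $k\le n^\varepsilon$ unweighted relations of maximum degree 4, such that the following hold.

(a) Every instance has $\mathcal R_{ramp}(N)\le2/N+O(n^{-3\delta})$ for all $N$, and $\mathcal R_{res}(\lceil n^\alpha\rceil)=O(n^{-\delta})$.

(b) An estimator running in time $2^k\,\mathrm{poly}(n,N)$ has risk $O(\sqrt{k/N})$.

(c) Under LPN, every randomized polynomial-time estimator that is given the graphs and $N\le\lceil n^\alpha\rceil$ examples has average risk at least $1/4-o(1)$.

Under LPN, therefore, no polynomial-time estimator guarantees risk $k^{O(1)}n^{o(1)}\big(\mathcal R_\psi(N)+n^{\alpha'}/N\big)$ for any $\alpha'<2/3$. Indeed, for $\alpha\in(\alpha',2/3)$ and small $\varepsilon$, this guarantee would tend to zero at $N=\lceil n^\alpha\rceil$.

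One might ask to compete with the actual risk of the best filter instead of its bound (1). Then the exponent rises to one.

**Proposition 3.** Fix $\alpha\in(0,1)$, put $\delta=(1-\alpha)/3$, and fix $\varepsilon\in(0,\delta]$. There is a distribution over instances of the same kind for which Theorem 3(c) holds and, for all $N$,

$$
\inf_{\mathbf w\ge0}\mathbb E\|\psi_{res}(\mathbf L_{\mathbf w})\bar{\mathbf X}-\mathbf F\|_n^2\le2/N+O(n^{-\delta}).
$$

Thus, under LPN, the mere existence of good weights is not enough for an efficient learner. Theorem 2 relies on the signal being smooth along the relations that those weights select.

## 4 Related Work

**Graph-enhanced optimizers.** SEvo [1] applies the regularization framework of Zhou et al. [2] to embedding variations and analyzes convergence with full gradients. Wang et al. [9] prove recovery guarantees for matrix completion with graph-preconditioned gradient descent. In both works the similarity graphs are supplied, so no relation weights have to be learned.

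**Learning with multiple graphs.** Relation weights have been learned by convex formulations [3, 4], by alternating between weights and predictions [5, 6], by removing harmful relations [7], and by bilevel optimization [8]. We know of no bound like Theorem 2 for these methods. The method of [4] averages the kernels of the individual graphs. This differs from inverting a sum of Laplacians, which can use paths that mix relations.

**Adaptive smoothing.** When the smoothness levels are known, linear filters are nearly minimax over ellipsoids [10] and over their intersections [11]. Ordered families of filters can be tuned at small cost [12]. Aggregation handles arbitrary finite families [13], but it enumerates its candidates, and our family needs a grid exponential in $k$. Estimating quadratic forms from about $\sqrt n$ samples is a known technique [14, 15], and Lemma 1 is a standard instance of it.

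**Electrical networks.** The level-set facts behind Theorem 1 are classical [16]. Theorem 1(b) has the same form as the eigenvalue counting bounds known for a single connected graph [17]. Capping amounts to attaching each relation as a separate layer through links of finite conductance, as in multiplex diffusion [18].

**Computational sample complexity.** Gaps between statistical and computational sample sizes are known in PAC learning [20] and sparse PCA [21]. Our lower bound uses the classical switching network for parity [22]. It also uses the fact that a binary-input channel with bounded likelihood ratios can be simulated from one noisy bit [23]. The exponent $2/3$ comes from placing many switches in series, so that each reveals very little.

## 5 Conclusion and Future Work

For balanced mini-batches and unnormalized Laplacians, relation weights can be learned in polynomial time on every multiplex graph, with $\tilde O(k^2n^{2/3})$ extra examples at constant accuracy. Under LPN, the exponent of $n$ is optimal when $k$ may grow as a small power of $n$. Three questions remain: the best dependence on $k$, a nearly linear-time algorithm with a constant-factor guarantee, and the right threshold under heavily skewed node popularity.

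## Appendix A: Proofs

**Fact 1.** Both filters are convex and nonincreasing, take values in $[0,1]$, and satisfy

$$
(1-\psi(\mu))^2\le\mu,\qquad 1-\psi(\mu)\le\frac{2\mu}{1+\mu}.
$$

As functions of $p=1/(1+\mu)$, they equal $p$ and $(2-1/p)_+$. Both of these are nondecreasing, are 4-Lipschitz, and tend to zero as $p\to0$.

### A.1 Proof of Proposition 1

(a) The squared bias is $q\big((\mathbf I-\psi(\mathbf L_{\mathbf w}))^2\big)\le q(\mathbf L_{\mathbf w})$ by Fact 1. By Definition 1, the variance is at most $\mathrm{Tr}(\psi(\mathbf L_{\mathbf w})^2)/N$, and $\psi^2\le\psi$.

(b) We have $\mathrm{Tr}(\mathbf I-\mathbf L_{\mathbf w})_+=\max_{\mathbf 0\preceq\mathbf S\preceq\mathbf I}\langle\mathbf S,\mathbf I-\mathbf L_{\mathbf w}\rangle$. The resulting objective is affine in each of $\mathbf w$ and $\mathbf S$, and $\mathbf S$ ranges over a compact convex set. The minimax theorem gives

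$$
\mathcal R_{ramp}(N)=\max\Big\{\frac{\mathrm{Tr}\,\mathbf S}N:\ \mathbf 0\preceq\mathbf S\preceq\mathbf I,\ \frac{\langle\mathbf S,\mathbf L_a\rangle}N\le\mathcal J_a\text{ for all }a\Big\}.
$$

Take a maximizer $\mathbf S$ and the prior $\mathcal N(\mathbf 0,\frac nN\mathbf S)$, which has the stated moments. The posterior covariance is $\frac nN\mathbf S(\mathbf I+\mathbf S)^{-1}\succeq\frac n{2N}\mathbf S$. So the Bayes risk is at least $\mathrm{Tr}\,\mathbf S/(2N)$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Put $\mathbf B=\sum_c\mathbf B_c$. Fix a node $v$ and let $\mathbf h=\mathbf P\mathbf 1_v$. Then $\mathbf h\ge0$, $\sum_xh_x=1$ and $\mathbf B\mathbf h=\mathbf 1_v-\mathbf h$. It suffices to prove $\sum_c\|\mathbf B_c\mathbf h\|_2^2\le7\sqrt s$ and sum over $v$.

An edge $xy$ of weight $\omega$ carries the current $\omega|h_x-h_y|$ from its higher endpoint to its lower one. Let $S$ be any set of the form $\{h>t\}$ or $\{h\ge t\}$. All currents across its boundary point outward, and their total over all graphs is

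$$
\mathbf 1_S^T\mathbf B\mathbf h=\mathbf 1_S^T(\mathbf 1_v-\mathbf h)\le1.\tag{3}
$$

Applying (3) to $\{h>h_x\}$ shows that the total current entering any node $x$ is at most 1. Applying it to $\{h\ge h_x\}$ shows the same for the current leaving $x$.

Fix $t>0$. Write $\mathbf h=\mathbf h'+\mathbf h''$ with $\mathbf h'=\min(\mathbf h,t)$ and $\mathbf h''=(\mathbf h-t)_+$. Across every edge, the differences of $\mathbf h'$ and of $\mathbf h''$ lie between zero and the difference of $\mathbf h$. For the low part, this gives

$$
\sum_c\|\mathbf B_c\mathbf h'\|_2^2\le s\,\mathbf h'^T\mathbf B\mathbf h'\le s\,\mathbf h'^T\mathbf B\mathbf h=s\,\mathbf h'^T(\mathbf 1_v-\mathbf h)\le st .
$$

For the high part, let $S=\{h>t\}$, so that $|S|\le1/t$. If $S$ is empty, then $\mathbf h''=\mathbf 0$. Otherwise, consider the two kinds of nodes.

- For $x\in S$, we have $(\mathbf B_c\mathbf h'')_x=o_c-i_c$, where $o_c,i_c\ge0$ are at most the currents leaving and entering $x$ in graph $c$. Since $\sum_co_c\le1$ and $\sum_ci_c\le1$, we get $\sum_c(o_c-i_c)^2\le2$.
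- For $x\notin S$, the quantity $|(\mathbf B_c\mathbf h'')_x|$ is at most the current from $S$ to $x$ in graph $c$. By (3), these quantities sum to at most 1 over all $c$ and all $x\notin S$. So do their squares.

Hence $\sum_c\|\mathbf B_c\mathbf h''\|_2^2\le3|S|\le3/t$. The triangle inequality with $t=\sqrt{3/s}$ yields

$$
\sum_c\|\mathbf B_c\mathbf h\|_2^2\le\big(\sqrt{st}+\sqrt{3/t}\big)^2=4\sqrt{3s}\le7\sqrt s .
$$

**Part (b).** Let $\mathbf P_s=(\mathbf I+\sum_c\mathbf B_c^{(s)})^{-1}$. Then $\mathbf P_s\succeq\mathbf P$, and $\mathbf P_s\to\mathbf P$ as $s\to\infty$. Since $\frac d{ds}\mathbf B_c^{(s)}=s^{-2}(\mathbf B_c^{(s)})^2$, part (a) applied to the caps gives

$$
-\frac d{ds}\mathrm{Tr}\,\mathbf P_s=s^{-2}\sum_c\|\mathbf B_c^{(s)}\mathbf P_s\|_F^2\le7ns^{-3/2}.
$$

Integrating from $s$ to infinity, we obtain $\mathrm{Tr}\,\mathbf P_s-\mathrm{Tr}\,\mathbf P\le14n/\sqrt s$. The ordered eigenvalues of $\mathbf P_s$ dominate those of $\mathbf P$. The Lipschitz bound in Fact 1 now proves the claim. ∎

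### A.3 Proof of Theorem 2

**Lemma 1.** For any fixed symmetric $\mathbf Q$, with probability at least $1-e^{-g/8}$,

$$
|\hat q(\mathbf Q)-q(\mathbf Q)|\le\frac{3\|\mathbf Q\mathbf F\|_n}{\sqrt b}+\frac{2\|\mathbf Q\|_F}b .\tag{4}
$$

*Proof.* Write a pair of block means as $\mathbf F+\bar{\mathbf Z}$ and $\mathbf F+\bar{\mathbf Z}'$. The error of their statistic is

$$
\frac1n\big(\langle\bar{\mathbf Z},\mathbf Q\mathbf F\rangle+\langle\bar{\mathbf Z}',\mathbf Q\mathbf F\rangle+\langle\bar{\mathbf Z},\mathbf Q\bar{\mathbf Z}'\rangle\big).
$$

The three terms are centered and uncorrelated. By Definition 1, each of the first two inner products has variance at most $\frac nb\|\mathbf Q\mathbf F\|_F^2$. The third has variance at most $\frac nb\mathbb E\|\mathbf Q\bar{\mathbf Z}'\|_F^2\le\frac{n^2}{b^2}\|\mathbf Q\|_F^2$. The error therefore has variance at most $2\|\mathbf Q\mathbf F\|_n^2/b+\|\mathbf Q\|_F^2/b^2$.

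By Chebyshev's inequality, one statistic violates the bound in (4) with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-g/8}$. ∎

Each $\ell_c$ is doubled at most $\lceil\log_2N\rceil$ times, so the algorithm never needs more than $R$ groups. Each group is independent of the matrices tested on it. Hence, with probability at least $1-KRe^{-g/8}\ge1-1/(nN)$, every estimate satisfies (4). Call this the *good event*. Put $\theta_c=q(\mathbf M_c)\in[0,1]$.

**Lemma 2.** Suppose that Step 2 picks any $\mathbf u\in[0,\lambda]^K$ as a function of $\boldsymbol\ell$. On the good event, the final $\boldsymbol\ell$, $\mathbf u$ and $\mathbf P$ satisfy

$$
\ell_c\le2\theta_c+\frac1N\ \text{ for all }c,\qquad\|(\mathbf I-\mathbf P)\mathbf F\|_n^2\le2\langle\mathbf u,\boldsymbol\ell\rangle+K\xi .
$$

*Proof.* **Initialization.** We have $\|\mathbf M_c\mathbf F\|_n^2\le\theta_c$ and $\|\mathbf M_c\|_F\le\sqrt n$. By (4),

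$$
|\hat q(\mathbf M_c)-\theta_c|\le3\sqrt{\theta_c/b}+2\sqrt n/b\le\theta_c/2+7\sqrt n/b .
$$

After Step 1, it follows that

$$
\ell_c\le\max\{2\theta_c,1/N\},\qquad\theta_c\le2\ell_c+28\sqrt n/b.\tag{5}
$$

The second inequality persists because $\ell_c$ never decreases.

**Accuracy of a test.** Put $\gamma_c=q(\mathbf P\mathbf M_c\mathbf P)$, and write

$$
\mathbf Q_c=\mathbf P\mathbf M_c+(\mathbf I-\mathbf P)\mathbf M_c\mathbf P .
$$

Since $u_c\mathbf P\mathbf M_c\mathbf P\preceq\mathbf P\mathbf M_{\mathbf u}\mathbf P=\mathbf P-\mathbf P^2\preceq\mathbf I/4$, the matrix $\mathbf P(u_c\mathbf M_c)^{1/2}$ has operator norm at most $1/2$. Together with $\mathbf M_c^2\preceq\mathbf M_c$, this gives

$$
u_c\|\mathbf Q_c\mathbf F\|_n\le\tfrac12\sqrt{u_c\theta_c}+u_c\sqrt{\gamma_c}.
$$

Theorem 1(a), applied to $\mathbf B_c=u_c\mathbf M_c$ with $s=\lambda$, gives

$$
u_c\|\mathbf Q_c\|_F\le2\|u_c\mathbf M_c\mathbf P\|_F\le2(7n\sqrt\lambda)^{1/2}=2\sqrt7\,\lambda .
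$$

Substituting both bounds into (4),

$$
u_c|\hat q(\mathbf Q_c)-q(\mathbf Q_c)|\le\frac32\sqrt{\frac{u_c\theta_c}b}+3u_c\sqrt{\frac{\gamma_c}b}+\frac{11\lambda}b .
$$

By (5), $u_c\le\lambda$, $\sqrt n\le\lambda$ and the AM–GM inequality, the first term is at most $u_c\ell_c+\frac9{8b}+\frac{8\lambda}b$. The second is at most $\frac12u_c\gamma_c+\frac{9\lambda}{2b}$. Therefore

$$
u_c|\hat q(\mathbf Q_c)-q(\mathbf Q_c)|\le u_c\ell_c+\tfrac12u_c\gamma_c+\xi.\tag{6}
$$

**Only underestimates are flagged.** By Cauchy–Schwarz,

$$
q(\mathbf Q_c)=\frac2n\langle\mathbf P\mathbf F,\mathbf M_c\mathbf F\rangle-\gamma_c\le2\sqrt{\theta_c\gamma_c}-\gamma_c\le2\theta_c-\tfrac12\gamma_c .
$$

With (6), this gives $u_c\hat q(\mathbf Q_c)\le2u_c\theta_c+u_c\ell_c+\xi$. A flagged index therefore has $\ell_c<\theta_c\le1$. Consequently every flagged $\ell_c$ is doubled, and the first inequality of (5) persists.

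**Stopping certifies a small bias.** By the previous paragraph, no index is flagged in the last round. Then (6) gives

$$
u_cq(\mathbf Q_c)\le4u_c\ell_c+\tfrac12u_c\gamma_c+2\xi\quad\text{for every }c .
$$

Summing over $c$ and using (2),

$$
2\|(\mathbf I-\mathbf P)\mathbf F\|_n^2+\sum_cu_c\gamma_c\le4\langle\mathbf u,\boldsymbol\ell\rangle+\tfrac12\sum_cu_c\gamma_c+2K\xi .
$$

Since every $\gamma_c\ge0$, the lemma follows. ∎

**Lemma 3.** For every $\mathbf w\ge0$, there is $\mathbf u'\in[0,\lambda]^K$ with at most $k$ nonzero entries such that

$$
\langle\mathbf u',\boldsymbol\theta\rangle\le2\sum_aw_a\mathcal J_a,\qquad\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u'})\le\mathrm{Tr}\,\psi(\mathbf L_{\mathbf w})+80\lambda .
$$

*Proof.* Every nonzero eigenvalue $\mu$ of $\mathbf L_a$ lies in $[n^{-2},2nW]$. The upper bound follows from the degrees. For the lower bound, a unit eigenvector has an entry of size at least $n^{-1/2}$ and an entry of opposite sign in the same component. Apply Cauchy–Schwarz along a path between them.

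Put $s=\lambda/2$, $t=w_a/s$ and $\varphi(x)=x/(1+x)$. Then $(w_a\mathbf L_a)^{(s)}=s\varphi(t\mathbf L_a)$ and $\mathbf M_{(a,j)}=\varphi(2^j\mathbf L_a)$. We choose one index $j$ for each $a$.

- If some allowed $j$ has $2^j\le t$, take the largest one and set $u'_{(a,j)}=2s$. Either $t<2^{j+1}$, or $2^j\mu\ge1$ for every nonzero $\mu$. In both cases, $\varphi(2^j\mu)\le\varphi(t\mu)\le2\varphi(2^j\mu)$.
- Otherwise, take the smallest $j$ and set $u'_{(a,j)}=2st2^{-j}\le\lambda$. Now $t\mu\le2^j\mu\le1$. So $u'_{(a,j)}\varphi(2^j\mu)=2st\mu/(1+2^j\mu)$ lies between $s\varphi(t\mu)$ and $2s\varphi(t\mu)$.

In either case,

$$
(w_a\mathbf L_a)^{(s)}\preceq u'_{(a,j)}\mathbf M_{(a,j)}\preceq2w_a\mathbf L_a .
$$

The right inequality proves the first claim. The left inequality and Theorem 1(b) prove the second, because $\mathrm{Tr}\,\psi$ is nonincreasing in the semidefinite order and $56n/\sqrt{\lambda/2}\le80\lambda$. ∎

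*Proof of Theorem 2.* If $b=0$, the risk is at most $1<4gR/N$, which is within the stated overhead. Assume $b\ge1$, so that $b\ge N/(8gR)$.

Condition on the examples that were set aside. The mean $\mathbf Y$ is independent of them. By Fact 1, the conditional risk is at most

$$
4\|(\mathbf I-\mathbf P)\mathbf F\|_n^2+\frac2N\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u}).
$$

This never exceeds $4+2n\le4n$, so the complement of the good event contributes at most $4/N$ to the risk. On the good event, Lemma 2 bounds it by

$$
8\langle\mathbf u,\boldsymbol\ell\rangle+\frac2N\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u})+4K\xi.\tag{7}
$$

Fix $\mathbf w$ and take $\mathbf u'$ from Lemma 3. The last round left $\boldsymbol\ell$ unchanged, so Step 2 and Lemmas 2 and 3 give

$$
\begin{aligned}
\langle\mathbf u,\boldsymbol\ell\rangle+\frac{\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u})}N
&\le\langle\mathbf u',\boldsymbol\ell\rangle+\frac{\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u'})+1}N\\
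&\le4\sum_aw_a\mathcal J_a+\frac{\mathrm{Tr}\,\psi(\mathbf L_{\mathbf w})}N+\frac{(k+81)\lambda}N .
\end{aligned}
$$

Insert this into (7) and take the infimum over $\mathbf w$. The risk bound follows, since

$$
K\xi\le200KgR\lambda/N=O\big(k^2\lambda\log^4(knNW)/N\big).
$$

For the running time, the objective in Step 2 is convex, because $\mathrm{Tr}\,\psi$ is convex for convex $\psi$. It is $(2+n)$-Lipschitz in each coordinate on the box $[0,\lambda]^K$. Projected subgradient descent therefore reaches accuracy $1/N$ after polynomially many symmetric eigendecompositions. There are fewer than $R$ rounds. ∎

### A.4 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Write $\mathbf F_t=\mathbf F(\mathbf E_t)$. Smoothness of the loss gives

$$
\mathcal L(\mathbf E_{t+1})-\mathcal L(\mathbf E_t)\le-\frac{\langle\mathbf F_t,\hat{\mathbf F}_t\rangle}{Cn}+\frac{\|\hat{\mathbf F}_t\|_n^2}{2C}=\frac{\|\hat{\mathbf F}_t-\mathbf F_t\|_n^2-\|\mathbf F_t\|_n^2}{2C}.
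$$

Apply Theorem 2 conditionally on the past and sum over $t$. ∎

*Proof of Proposition 2.* Lemma 2 and (7) still apply, and now $\langle\mathbf u,\boldsymbol\ell\rangle\le K\tau$. On the good event, the vector $\mathbf u'$ of Lemma 3 satisfies

$$
u_c'\ell_c\le4\sum_aw_a\mathcal J_a+\lambda/N\le\tau .
$$

Thus $\mathbf u\ge\mathbf u'$, and $\mathrm{Tr}\,\psi(\mathbf M_{\mathbf u})\le\mathrm{Tr}\,\psi(\mathbf L_{\mathbf w})+80\lambda$. The risk bound follows as in Theorem 2.

The algorithm multiplies $O(gR)=\tilde O(k)$ matrices of size $n\times d$ by $\mathbf P$ and by each $\mathbf M_c$. Multiplication by $\mathbf M_{(a,j)}$ is a solve with $\mathbf I+2^j\mathbf L_a$. The product $\mathbf P\mathbf y$ is the $\mathbf x$-part of the minimizer of

$$
\|\mathbf x-\mathbf y\|_2^2+\sum_{c=(a,j)}u_c\big(\|\mathbf x-\mathbf x_c\|_2^2+2^j\mathbf x_c^T\mathbf L_a\mathbf x_c\big),
$$

because minimizing the bracket over $\mathbf x_c$ leaves $\mathbf x^T\mathbf M_c\mathbf x$. The normal equations are symmetric diagonally dominant, with $O((|\mathcal E|+kn)\log(nW))$ nonzeros. ∎

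### A.5 Proof of Theorem 3

Set

$$
\kappa=\lfloor n^\varepsilon/4\rfloor,\qquad m=\lceil n^{\alpha+\delta}\rceil,\qquad H=\lceil n^{1-\alpha-5\delta}\rceil .
$$

Draw a secret key $\mathbf z$ and vectors $\mathbf r_1,\dots,\mathbf r_m$ independently and uniformly from $\mathbb F_2^\kappa$. Put $x_i=(-1)^{\mathbf r_i\cdot\mathbf z}$.

We use $k=2\kappa+2$ relations: a *frame*, a *bridge*, and relations $\mathsf R_{j,0},\mathsf R_{j,1}$ for $1\le j\le\kappa$. The *true relations* are the frame and the $\mathsf R_{j,z_j}$.

**Switches.** A switch with parameters $(\mathbf r,o)\in\mathbb F_2^\kappa\times\mathbb F_2$ lies between two terminal nodes $A$ and $B$. Its inner nodes are $(j,\sigma)$ for $0\le j\le\kappa$ and $\sigma\in\mathbb F_2$. Its edges are as follows.

- Relation $\mathsf R_{j,e}$ joins $(j-1,\sigma)$ to $(j,\sigma+r_je)$ for both values of $\sigma$.
- The frame joins $A$ to $(0,0)$ and $(\kappa,o)$. It joins $B$ to $(0,1)$ and $(\kappa,o+1)$.
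- The bridge joins $A$ to $B$.

Under the true relations, the inner nodes form two paths, which we call strands. The strand starting at $(0,\sigma)$ ends at $(\kappa,\sigma+\mathbf r\cdot\mathbf z)$. If $\mathbf r\cdot\mathbf z=o$, one strand is attached only to $A$ and the other only to $B$, and we call the switch *open*. Otherwise both strands connect $A$ to $B$.

**The graphs.** Divide the nodes into $m$ units of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Unit $i$ consists of a positive pole node, a negative pole node, a *body*, and two *wires*. The body is a path in the frame. The frame also joins all positive poles into one path, and all negative poles into another.

Each wire consists of $H$ switches in series, with terminals $t_0,\dots,t_H$. Switch number $j$ has $A=t_{j-1}$ and $B=t_j$.

- The positive wire runs from the positive pole to one end of the body, and its switches have parameters $(\mathbf r_i,1)$.
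- The negative wire runs from the negative pole to the other end, and its switches have parameters $(\mathbf r_i,0)$.

The true relations therefore connect the body to the pole of sign $x_i$, and every switch in the other wire is open. The graphs do not depend on $\mathbf z$, and each relation has maximum degree at most 4. The fraction of nodes outside the bodies is

$$
\rho=\frac{2mH(2\kappa+3)}n=O(n^{-3\delta}).
$$

**The signal.** Let $\mathbf F$ equal $x_i/2$ on body $i$. On the wire from the pole of sign $\pi\in\{\pm1\}$, give terminal $t_j$ the value

$$
\frac12\Big(\pi+(x_i-\pi)\frac jH\Big).
$$

In each switch, the strand starting at $(0,0)$ takes the value of $A$, and the other strand takes the value of $B$. Then $\mathcal J_a=0$ for every true relation. Along the open wire of each unit, consecutive terminals differ by $1/H$. Hence $\mathcal J_{bridge}=m/(nH)$.

**Part (a).** Give the bridge the weight $w_0=\vartheta(2\kappa+3)H^2/4$, where $\vartheta>0$. Give the true relations a common weight tending to infinity, and give the remaining relations weight zero. Then $\sum_aw_a\mathcal J_a=\vartheta\rho/8$.

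Let $\mathcal U$ be the space of functions that are constant on the components of the union of the true relations. In the limit, each eigenvalue of $\mathbf L_{\mathbf w}$ either diverges or tends to an eigenvalue of $w_0\mathbf L_{bridge}$ compressed to $\mathcal U$.

Two of the components contain the poles and the bodies. Each of the others consists of an interior terminal of an open wire and its two strands, and so has $2\kappa+3$ nodes. Consider the subspace of $\mathcal U$, of codimension two, that vanishes on the first two components. On this subspace, the compression is a direct sum of $m$ scaled path Laplacians with zero boundary values. Their eigenvalues are

$$
\frac{4w_0}{2\kappa+3}\sin^2\Big(\frac{j\pi}{2H}\Big)\ge\vartheta j^2,\qquad1\le j<H .
$$

By Cauchy interlacing,

$$
\mathcal R_\psi(N)\le\frac{\vartheta\rho}8+\frac1N\Big(2+m\sum_{j\ge1}\psi(\vartheta j^2)\Big).
$$

For $\psi_{ramp}$, take $\vartheta=1$ to obtain $\rho/8+2/N$. For $\psi_{res}$, the sum is at most $2/\vartheta$, and $\vartheta=4\sqrt{m/(\rho N)}$ gives $2/N+\sqrt{\rho m/N}$. At $N=\lceil n^\alpha\rceil$, this is $O(n^{-\delta})$.

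**Part (b).** Given the graphs, there is one candidate signal for each of the $2^\kappa$ keys. Choose the candidate with the least empirical squared error. By Hoeffding's inequality and a union bound, the expected largest deviation between empirical and population errors is $O(\sqrt{\kappa/N})$. The excess population error of a candidate equals its squared $\|\cdot\|_n$-distance from $\mathbf F$, which proves (b).

**Part (c).** Fix a polynomial-time estimator. Clipping its output to $[-1,1]$ does not increase its risk. Call a unit *unseen* if it contains no sampled node, and define

$$
\Gamma=\frac1n\sum_{i\text{ unseen}}\ \sum_{v\in\text{body }i}\hat F_v\,x_i\in[-1,1].
$$

The bodies of unseen units contain at least a fraction $1-\rho-2N/m=1-o(1)$ of the nodes. Since $(\hat F_v-x_i/2)^2\ge\frac14-\hat F_vx_i$, the risk is at least $\frac14-o(1)-\mathbb E\,\Gamma$. It remains to show that $\mathbb E\,\Gamma=o(1)$.

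*Step 1: the strands reveal almost nothing.* Let $\tilde{\mathbf F}$ agree with $\mathbf F$, except that all inner nodes of each switch take the value of its terminal $B$. On unit $i$, this signal depends on the key only through $x_i$. Also $|F_v-\tilde F_v|\le1/H$ for every $v$.

The Kullback–Leibler divergence between signs with means $F_v$ and $\tilde F_v$ is at most their chi-squared divergence, which is

$$
\frac{(F_v-\tilde F_v)^2}{1-\tilde F_v^2}\le\frac4{3H^2}.
$$

For each fixed instance, the two sample laws thus have divergence $O(N/H^2)=O(n^{3\alpha-2+10\delta})=o(1)$. By Pinsker's inequality, drawing the labels from $\tilde{\mathbf F}$ changes $\mathbb E\,\Gamma$ by $o(1)$. We draw them from $\tilde{\mathbf F}$ from now on.

*Step 2: one noisy parity simulates a unit.* Put $r_0=\lceil1/\delta\rceil$. The probability that some unit receives more than $r_0$ examples is at most $m(2N/m)^{r_0+1}=o(1)$.

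Fix the positions of at most $r_0$ examples in unit $i$. Let $p_+$ and $p_-$ be the joint laws of their labels when $x_i=+1$ and $x_i=-1$. These laws can be computed without the key. Each label probability lies in $[\frac14,\frac34]$, so $p_+/p_-\in[3^{-r_0},3^{r_0}]$. With the constant $\eta=1/(1+3^{r_0})$, the functions

$$
\tilde p_\pm=\frac{(1-\eta)p_\pm-\eta p_\mp}{1-2\eta}
$$

are therefore probability distributions. They satisfy $(1-\eta)\tilde p_\pm+\eta\tilde p_\mp=p_\pm$. So if $\chi_i$ equals $x_i$ flipped with probability $\eta$, then labels drawn from $\tilde p_{\chi_i}$ have exactly the law $p_{x_i}$.

*Step 3: a distinguisher.* Given $(\mathbf r_i,\chi_i)_{i\le m}$, build the graphs and draw $N$ uniform nodes. If some unit receives more than $r_0$ of them, set $\Gamma'=0$. Otherwise generate the labels as in Step 2, run the estimator, and compute

$$
\Gamma'=\frac1n\sum_{i\text{ unseen}}\ \sum_{v\in\text{body }i}\hat F_v\,\chi_i .
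$$

Accept with probability $(1+\Gamma')/2$. This procedure has size polynomial in $\kappa$, because $n=O(\kappa^{1/\varepsilon})$.

The signs $\chi_i$ of unseen units were not used to produce $\hat{\mathbf F}$. For uniformly random input, it follows that $\mathbb E\,\Gamma'=0$. For LPN input, the flips of those signs are independent of $\hat{\mathbf F}$ and of the $x_i$. Hence $\mathbb E\,\Gamma'=(1-2\eta)\mathbb E\,\Gamma+o(1)$. The LPN assumption forces $\mathbb E\,\Gamma=o(1)$. ∎

### A.6 Proof of Proposition 3

Use the construction of Appendix A.5 with the new value of $\delta$ and with $H=1$. Take $\tilde{\mathbf F}$ as the signal. Now $\rho=O(n^{\alpha+2\delta-1})=O(n^{-\delta})$, and the union of the true relations has exactly two components.

Let the weights of the true relations tend to infinity, with all other weights zero. The filter then tends to the orthogonal projection onto the two-dimensional space $\mathcal U$. This space contains $\mathbf F$, and $\|\tilde{\mathbf F}-\mathbf F\|_n^2\le\rho$. The limiting risk is therefore at most $\rho+2/N$.

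The proof of Theorem 3(c) applies without the divergence estimate in Step 1, since the labels already come from $\tilde{\mathbf F}$. The rest of that proof uses only $\rho=o(1)$ and $N/m=O(n^{-\delta})$. ∎

## Appendix B: Limitations

Theorem 2 concerns unnormalized Laplacians, whereas [1] uses symmetric degree normalization. The two agree up to scale when each relation is regular, and we prove nothing for the normalized version on irregular graphs. Skewed node popularity is covered only through the rescaling after Definition 1, which weakens the bound accordingly. The lower bounds depend on LPN and on a growing number of relations; for fixed $k$, a grid search takes polynomial time. Corollary 1 covers plain gradient steps and does not cover Adam. The constants have not been optimized, and we report no experiments.
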